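# The Price of Rare Emergencies in Multi-Turn LLM Inference: Sharp Bounds and Near-Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider of multi-turn large language model (LLM) inference admits requests before learning how much computation and memory they will use, so it must give up throughput to keep overloads rare. For a fixed horizon and state space, with demand and capacity scaled by $n$, Miao et al. (2026) gave a policy that has emergency probability at most $n^{-2}$ and falls $O(\sqrt{n\log n})$ short of the fluid bound. We determine how much of this loss is necessary.

In the same model, we construct a policy within $O(\sqrt n)$ of the best policy whose emergency probability is at most $\epsilon$. The bound is uniform over $0\le\epsilon\le n^{-1/2}$, provided that the initially running turns meet our safety constraints. When these turns leave slack in every capacity, the optimal shortfall at $\epsilon=n^{-2}$ is $2\Gamma\sqrt{n\log n}+O(\sqrt n)$, where $\Gamma$ is determined by shadow prices and load variances. The $\sqrt n$ gap cannot be improved in general without knowledge of the arrival law. The earlier policy, by contrast, can have a gap of order $\sqrt{n\log n}$ for every safe choice of its reserve. Finally, for nondegenerate instances with uniformly spread arrival times and $\epsilon=n^{-\gamma}$, $\gamma\ge1$, a second policy has optimality gap $O(1)$, and we identify the optimal value up to $O(1)$.

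## 1. Introduction

LLM services increasingly handle conversations and agent workflows that return many times. Each return starts a *turn*, which needs computation and memory on a server. Between turns, the server may keep the conversation's key–value (KV) cache, spending memory now to save computation later. The provider must decide which prompts to admit, where to send them, and which caches to keep.

Admission takes place before the size of a turn is known, and an admitted turn may run for several epochs. A server that is full on average will often overflow and have to interrupt work. Making such emergencies rare requires unused capacity, which costs throughput.

Miao et al. (2026) model these decisions and approximate them by a fluid linear program (LP). Their *buffer-reserve policy* withholds order $\sqrt{n\log n}$ units of every resource. Their Theorem 5.2 shows that it has emergency probability at most $n^{-2}$ and comes within $O(\sqrt{n\log n})$ completed turns of the fluid value. The fluid LP ignores variability, so it cannot show whether this loss is due to the policy or to the safety requirement. This leads to our question:

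> *What is the largest throughput achievable with a given emergency probability, and which policies achieve it?*

Our starting point is that a controller can always stop admitting prompts and evict idle caches. The only load beyond its control is that of turns already running. We show that constraining the tail of this *committed* load is necessary and sufficient, up to $O(\sqrt n)$ completions. With the horizon and state space fixed, our contributions are the following.

- **An $O(\sqrt n)$ optimality gap, uniformly in the risk.** For every $\epsilon\in[0,n^{-1/2}]$, a deterministic program gives the optimal throughput up to $O(\sqrt n)$, and a quota policy with an admission test attains it (Theorem 5.1). We assume only the earlier arrival condition and feasibility of the program, which follows from the hypothesis of the earlier theorem. The case $\epsilon=0$ is the original control problem with almost-sure capacity constraints.

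- **The exact price of safety.** If the initial turns leave slack in every capacity and $e^{-n^{1/3}}\le\epsilon\le n^{-1/2}$, the optimal shortfall from the fluid value is $\Gamma\sqrt{2n\log(1/\epsilon)}+O(\sqrt n)$ (Corollary 5.2). We give a formula for $\Gamma$. When $\Gamma>0$, no policy can remove the order $\sqrt{n\log n}$ shortfall at $\epsilon=n^{-2}$.

- **Matching lower bounds.** On a two-server instance, every safe tuning of the buffer-reserve policy has a gap of order $\sqrt{n\log n}$. On another instance, every policy that does not use the arrival law has a worst-case gap of order $\sqrt n$ (Proposition 5.3).

- **A bounded gap for regular instances.** Suppose the fluid solution is nondegenerate and arrival times are uniform within an epoch (Assumption 6.1). For $\epsilon=n^{-\gamma}$ with fixed $\gamma\ge1$, calibrated reserves give an $O(1)$ gap (Theorem 6.2), even though the shortfall from the fluid value has order $\sqrt{n\log n}$.

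Section 2 discusses related work, and Section 3 states the model. Section 4 introduces the deterministic program. Sections 5 and 6 present the two policies, and Section 7 concludes. The electronic companion contains all proofs.

## 2. Related Literature

**LLM inference with random resource use.** The closest work is Miao et al. (2026), from which we take the model, the fluid LP, and the use of rounded quotas. SALT (2026) sizes a session-admission window by a Gaussian overflow approximation. In cloud computing, Cohen et al. (2019) study bin packing with chance constraints, and Dierks et al. (2021) admit workloads by examining the future demand of those already running. Our admission test shares that idea. Our contribution is the comparison with every adaptive policy of the same risk.

**Effective bandwidths and chance constraints.** We measure load by the Chernoff bound. This is the effective-bandwidth criterion of Hui (1988) and Kelly (1991), also known as the Bernstein approximation (Nemirovski and Shapiro 2006) and entropic value-at-risk (Ahmadi-Javid 2012). Optimizing the division of a risk budget among constraints is the risk allocation method of Ono and Williams (2008). Deo and Murthy (2025) study the cost of high reliability in static programs, and Fu and Dubey (2026) certify chance constraints for populations of Markov agents. To our knowledge, these works do not give the dynamic optimality gaps proved here.

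**Dynamic resource allocation.** Finite-horizon weakly coupled decision processes admit $O(\sqrt n)$ total gaps in general and $O(1)$ gaps under nondegeneracy (Zhang and Frazier 2021, Gast et al. 2024, Brown and Zhang 2025). Yan et al. (2024) obtain a polylogarithmic gap for degenerate restless bandits under a uniqueness assumption, and Hong et al. (2026) treat average rewards. In those models, an action's resource cost is known when it is chosen, so no safety reserve is needed. We obtain the same pair of rates with random costs and a vanishing overload probability. Our second policy adapts the re-solving idea of Jasin and Kumar (2012), and its rank condition parallels that of Gast et al. (2024).

## 3. Model and Decision Problem

### 3.1. Sessions and Decisions

We use the model of Miao et al. (2026). There are endpoints $\mathcal E=\{1,\dots,E\}$ and epochs $t=0,\dots,H-1$. Each session has a state in a finite set $\mathcal S$, divided into idle states $\mathcal S^I$ and active states $\mathcal S^A$. An active state records the endpoint serving the unfinished turn. An idle state records the location and size $b_s$ of its cache, if it has one. Let $M_s(t)$ count the sessions in state $s$. An epoch has three steps.

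1. **Route.** Each idle session in state $s$ independently submits a prompt with probability $p_s(t)$. In addition, $\Xi_s(t)$ new cache-free sessions arrive with a prompt. Prompts arrive in any order, and each immediately receives an action in $\mathcal E_0=\mathcal E\cup\{0\}$, where $0$ is rejection.

2. **Serve.** Active sessions, idle sessions without a prompt, and prompts given action $e$ move according to substochastic kernels $Q_t^A$, $Q_t^I$, and $P_t^e$, respectively. Each turn in service uses a random amount of computation at its endpoint. If it remains unfinished, it also uses a random amount of memory at the epoch boundary. An unfinished turn stays active, and a completed turn becomes idle or departs. An idle session can become active only through admission.

3. **Retain.** After seeing these outcomes, the controller keeps or drops each idle cache.

Let $\mathcal F_t$ be the history before epoch $t$, and let $\mathcal G_t$ be the history after its routing step. Given $\mathcal G_t$, service outcomes are independent across sessions, with known laws that depend only on the epoch, state, and action. All individual loads and cache sizes lie in $[0,K]$.

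### 3.2. Scaling and Emergencies

A *row* $r$ specifies an epoch $\tau_r$, an endpoint, and one of the two resources. Its capacity is $nc_r$, with $c_r>0$. Let $S_r$ be the total load that turns place on row $r$. A memory row also carries the retained caches.

Only the capacities, arrivals, and initial population $M(0)=nm^0$ scale with $n\ge2$. We require $\|m^0\|\le K_0$, and all norms are $\ell_1$ norms. Starting at epoch $0$ is no restriction, since epochs can be relabeled. The arrival condition is that of Miao et al. (2026).

**Assumption 3.1.** For all $s$, $t$, and $u\ge0$, we have $\mathbb E[\Xi_s(t)\mid\mathcal F_t]=n\nu_s(t)$ and
$$
\mathbb P\big(|\Xi_s(t)-n\nu_s(t)|>u\mid\mathcal F_t\big)\le C_0e^{-u^2/(C_0n)}.
$$

We describe a policy by its *ordinary process*, in which service is never interrupted. The emergency event $\mathsf E$ occurs if some load in this process exceeds its capacity. A policy may also declare emergencies for other reasons, which enlarges $\mathsf E$; our policies do not. As in Miao et al. (2026), an emergency rule keeps the real system within capacity and changes nothing outside $\mathsf E$. We need no other property of that rule.

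Call a nonanticipative policy *$\epsilon$-safe* if $\mathbb P(\mathsf E)\le\epsilon$. Let $V_n^\pi$ be its expected number of completed turns, and define
$$
V_n^*(\epsilon)=\sup\{V_n^\pi:\ \pi\text{ is }\epsilon\text{-safe}\}.
$$
The *optimality gap* of $\pi$ is $V_n^*(\epsilon)-V_n^\pi$. In particular, $V_n^*(0)$ is the value of the almost-surely constrained problem (3.1) of Miao et al. (2026).

## 4. A Fluid Approximation with Risk Constraints

### 4.1. The Fluid Linear Program

A *flow* is a nonnegative vector $x=(m,\widetilde m,y,z)$ with $m(0)=m^0$ that satisfies
$$
\begin{aligned}
&\sum_{e\in\mathcal E_0}y_{s,e}(t)=p_s(t)m_s(t)+\nu_s(t),\qquad
z_{s,\mathrm{keep}}(t)+z_{s,\mathrm{drop}}(t)=\widetilde m_s(t+1)\qquad(s\in\mathcal S^I),\\
&\widetilde m(t+1)=\sum_{s\in\mathcal S^A}m_s(t)Q_t^A(s,\cdot)
+\sum_{s\in\mathcal S^I}\Big[(1-p_s(t))m_s(t)Q_t^I(s,\cdot)+\sum_{e\in\mathcal E_0}y_{s,e}(t)P_t^e(s,\cdot)\Big].
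\end{aligned}
\tag{4.1}
$$
The population $m(t+1)$ is obtained from $\widetilde m(t+1)$ by moving each dropped volume to the corresponding cache-free state. Cache-free states have no keep variable.

Let $\mu_r(x)$ be the mean load of turns on row $r$. Let $\iota_r(x)$ be the memory of retained caches, which is zero for a computation row. Writing $N_A(m)=\sum_{s\in\mathcal S^A}m_s$, the number of completions is
$$
F(x)=N_A(m(0))+\sum_t\sum_{s\in\mathcal S^I,\,e\in\mathcal E}y_{s,e}(t)-N_A(m(H)).
$$
The fluid value is
$$
\mathcal W=\max\{F(x):\ x\text{ is a flow},\ \mu_r(x)+\iota_r(x)\le c_r\ \text{for all }r\}.
\tag{4.2}
$$
Let $\mathcal X^*$ be the set of optimal solutions. Let $x^\circ$ be the flow that rejects every prompt and drops every cache.

### 4.2. Committed Load and the Risk Program

A turn in service in epoch $t$ has a *class* $j\in\mathcal S^A\cup(\mathcal S^I\times\mathcal E)$. The class is its active state or, if it has just been admitted, its idle state and endpoint. The vector $w(t;x)$ of class volumes consists of the corresponding entries $m_s(t)$ and $y_{s,e}(t)$.

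A *commitment* is a pair $g=(t,r)$ with $t\le\tau_r$, and its capacity is $c_g=c_r$. There are $D=EH(H+1)$ commitments. Let $\xi_{g,j}\in[0,K]$ be the load that a class-$j$ turn in service at $t$ will place on row $r$. This is zero if the turn finishes earlier, and it excludes later turns of the same session. The law of $\xi_{g,j}$ does not depend on the policy.

For a vector $w\ge0$ and a level $a\ge0$, define the *entropic load*
$$
\rho_g(w;a)=\inf_{u>0}\frac1u\Big\{a+\sum_jw_j\log\mathbb E e^{u\xi_{g,j}}\Big\},
\qquad
\rho_g(w;\infty)=\sum_jw_j\operatorname{ess\,sup}\xi_{g,j}.
\tag{4.3}
$$
It satisfies $\rho_g(nw;na)=n\rho_g(w;a)$. Also put
$$
\mu_g(w)=\sum_jw_j\mathbb E\xi_{g,j},\qquad
v_g(w)=\sum_jw_j\operatorname{Var}\xi_{g,j},\qquad
\sigma_g(w)=\sqrt{v_g(w)}.
$$
We evaluate these functions at $x$ by taking $w=w(t;x)$, and we identify row $r$ with the commitment $(\tau_r,r)$. Along a flow, $\mu_{(t,r)}(x)\le\mu_r(x)$, because later admissions only add load.

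The *risk program* is
$$
\mathcal U(a)=\max\{F(x):\ x\text{ is feasible in (4.2)},\ \rho_g(x;a)\le c_g\ \text{for all }g\}.
\tag{4.4}
$$
It is feasible exactly when $x^\circ$ is feasible, so feasibility concerns only the initially running turns. Idle caches do not enter the entropic constraints, since they can be evicted after service is observed. The program is nonconvex in general. It becomes an LP when $a=\infty$ or when the parameters $u$ in (4.3) are fixed.

### 4.3. Shadow Prices and the Cost of a Reserve

Let $\mathcal W[d]$ be the value of (4.2) after adding the constraints $\mu_g(x)\le c_g-d_g$. They are redundant at $d=0$. Let $\mathcal P$ be the set of their optimal dual price vectors at $d=0$, and define
$$
\Gamma=\min_{x\in\mathcal X^*}\ \max_{\lambda\in\mathcal P}\ \sum_g\lambda_g\sigma_g(x).
\tag{4.5}
$$
Thus $\Gamma$ is the shadow cost of reserving one standard deviation for every commitment, using the fluid optimum for which this is cheapest.

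**Proposition 4.1.** *Fix $m^0$ such that $\mu_r(x^\circ)<c_r$ for every row.*

*(a) As $a\downarrow0$, $\ \mathcal U(a)=\mathcal W-\Gamma\sqrt{2a}+O(a^{3/4})$.*

*(b) If no session is initially active, then $\Gamma\le\mathcal W\sqrt{K/\min_rc_r}$.*

The factor in part (b) does not depend on the horizon, the number of states, or the number of endpoints.

Complementary slackness shows that $\lambda_g=0$ whenever some optimal flow has $\mu_g(x)<c_g$. A memory row on which an optimal flow retains caches of positive size therefore contributes nothing to $\Gamma$. Those caches already serve as its reserve.

## 5. A Commitment-Test Policy and Its Guarantee

### 5.1. The Policy

Given $\epsilon$, set $L=\log(D/\epsilon)$ and $a=L/n$, both infinite if $\epsilon=0$. The policy follows a fixed plan and checks each admission against the loads already committed.

**Algorithm 1 (Commitment test, CT).**

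1. **Plan.** Before epoch $0$, choose an optimal solution $x$ of (4.4).
2. **Route.** In epoch $t$, give each pair $(s,e)\in\mathcal S^I\times\mathcal E$ a quota $\lfloor ny_{s,e}(t)\rfloor$. A state-$s$ prompt uses one unit of the first available quota for $s$, and is rejected if none remains.
3. **Test.** Let $w$ count the turns currently in service, together with this prompt at its selected endpoint. Admit the prompt if $\rho_g(w;L)\le nc_g$ for every $g=(t,r)$ on which its class has positive mean load. Otherwise reject it, without restoring the quota.
4. **Retain.** Keep up to $\lfloor nz_{s,\mathrm{keep}}(t)\rfloor$ caches in each state $s$. Then evict caches of positive size at each endpoint until its memory load fits or none remain.

### 5.2. Performance Guarantee

**Theorem 5.1.** *Under Assumption 3.1, there is a constant $C$, depending only on the fixed primitives, $C_0$, and $K_0$, such that the following holds. Let $n\ge2$ and $0\le\epsilon\le n^{-1/2}$. Let $m^0$ be any initial population for which (4.4) is feasible at $a=n^{-1}\log(D/\epsilon)$.*

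*(i) Algorithm 1 is nonanticipative and $\epsilon$-safe.*

*(ii) Its expected completions satisfy*
$$
n\mathcal U(a)-C\sqrt n\ \le\ V_n^{\mathrm{CT}}\ \le\ V_n^*(\epsilon)\ \le\ n\mathcal U(a)+C\sqrt n.
$$

The upper bound covers every adaptive policy, including those that shift risk between histories. Since the risk program is nonconvex, this bound cannot be obtained by averaging the flows of a policy. We instead show that its realized flows are nearly feasible, and repair them on each sample path.

**Relation to the earlier guarantee.** Take $\epsilon=n^{-2}$. Suppose that the buffered LP of Miao et al. (2026) is feasible with reserve $b\sqrt{n\log n}$, where $b>K\sqrt{K_0}$. Then (4.4) is feasible for large $n$. Moreover, $\mathcal W-\mathcal U(a)\le C\sqrt a$, uniformly in $m^0$. Both facts are verified in Section EC.2. Algorithm 1 therefore meets the earlier guarantee under the earlier hypotheses, and also has optimality gap $O(\sqrt n)$.

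**Corollary 5.2.** *Under Assumption 3.1, fix $m^0$ such that $\mu_r(x^\circ)<c_r$ for every row. As $n\to\infty$, uniformly over $e^{-n^{1/3}}\le\epsilon\le n^{-1/2}$,*
$$
V_n^*(\epsilon)=n\mathcal W-\Gamma\sqrt{2n\log(1/\epsilon)}+O(\sqrt n).
$$
*Let $\bar x$ attain the minimum in (4.5). The same expansion holds for Algorithm 1 if its plan is replaced by an optimal solution of the LP $\mathcal W[\sqrt{2a}\,\sigma(\bar x)]$ nearest to $\bar x$.*

In this range, planning requires only linear programming once $\bar x$ is known, and $\bar x$ does not depend on $n$ or $\epsilon$. If the optimal admission flows are unique, any fluid optimum serves as $\bar x$. We do not claim that $\bar x$ can be found in polynomial time in general.

### 5.3. Tightness

The next result shows that the improvement is strict, and that its order is best possible with the information used by either policy.

**Proposition 5.3.** *Let $\epsilon=n^{-2}$.*

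*(a) There is an instance on which the buffer-reserve policy has optimality gap at least $2\sqrt{n\log n}-O(\sqrt n)$ for every reserve that makes it $\epsilon$-safe.*

*(b) There is an instance with two arrival laws that satisfy Assumption 3.1 with the same $\nu$ and $C_0$, and whose optimal values differ by $\sqrt n/2+O(1)$. Any single policy that is $\epsilon$-safe under both laws has gap at least $\sqrt n/8-O(1)$ under one of them.*

## 6. A Bounded Gap for Regular Instances

The obstacle in Proposition 5.3(b) is that the controller cannot react to a late fluctuation. We now consider instances in which it can.

### 6.1. Regularity and Calibrated Reserves

**Assumption 6.1.** The initial vector $m^0$ is fixed, and some $x^*\in\mathcal X^*$ satisfies the following conditions.

1. All optimal flows have the same admission volumes $y_{s,e}(t)$, $e\ne0$. The set $\mathcal R$ of binding computation rows is nonempty, and $\sigma_r:=\sigma_r(x^*)>0$ for $r\in\mathcal R$.
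2. Each memory row that binds at $x^*$ has a *designated* cached state with $b_s>0$, $z^*_{s,\mathrm{keep}}>0$, and $z^*_{s,\mathrm{drop}}>0$.
3. Let $\mathsf C_ty$ be the mean load of routing volumes $y$ on the rows of $\mathcal R$ in epoch $t$. Consider vectors $\dot y$ that are supported where $y^*(t)>0$ and satisfy $\sum_{e\in\mathcal E_0}\dot y_{s,e}=0$ for every $s$. On this subspace, $\mathsf C_t$ is surjective. Fix a linear right inverse $\mathsf G_t$.

In addition, given $\mathcal F_t$ and the prompts of epoch $t$, their arrival times are independent and uniform on $[0,1)$. The controller observes the clock.

For example, take one endpoint and two epochs, with computation capacity $n$ and memory capacity $n/2$. The system starts empty, and $2n$ prompts arrive at uniform times in epoch $0$. Every turn finishes in one epoch. A session served in epoch $0$ leaves a unit cache and returns once, while a rejected session departs. First turns and cached returns have mean work $1$, and uncached returns have mean work $2$, all with positive variance. The optimal flow admits volume $1$, keeps half the caches, and serves all cached returns and half the others. Assumption 6.1 holds.

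Add slack variables to (4.2), and identify each row with its slack. Let $\mathcal Z\supseteq\mathcal R$ be the variables that vanish at every optimum. Section EC.4 shows that there are $\lambda_i>0$ and real $\alpha_{ri}$ such that every solution of the equality constraints satisfies
$$
\mathcal W-F(x)=\sum_{i\in\mathcal Z}\lambda_ix_i,\qquad
v_r(x)-\sigma_r^2=\sum_{i\in\mathcal Z}\alpha_{ri}x_i\quad(r\in\mathcal R).
\tag{6.1}
$$
Here $\lambda_r$ is the shadow price of row $r$. Let $\kappa_r(x)=\sum_jw_j\mathbb E(\xi_{r,j}-\mathbb E\xi_{r,j})^3$, and set
$$
\chi_r=\frac{\kappa_r(x^*)}{6\sigma_r^2}+\frac1{2\sigma_r}\sum_{r'\in\mathcal R}\alpha_{rr'}\sigma_{r'}.
$$
The first term corrects for skewness. The second accounts for the change in variance caused by the reserves themselves.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\theta=\bar\Phi^{-1}(\epsilon)$. For small $\epsilon$, define $\theta_r>0$ by
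$$
\sum_{r\in\mathcal R}\bar\Phi(\theta_r)=\epsilon,\qquad \phi(\theta_r)\ \text{proportional to}\ \lambda_r\sigma_r.
\tag{6.2}
$$
Expensive and variable rows thus receive more of the risk budget. With a sufficiently large constant $C_*$, the reserve for row $r\in\mathcal R$ is
$$
R_r=\theta_r\sigma_r\sqrt n+\theta^2\chi_r+C_*.
$$

### 6.2. The Policy and Its Guarantee

**Algorithm 2 (Calibrated reserve, CR).** In epoch $t$, put $q_s=\sum_{e\in\mathcal E_0}y^*_{s,e}(t)$.

1. **Budget.** Each row $r\in\mathcal R$ of this epoch has budget $nc_r-R_r$ minus the mean load of the turns already active. Each admission reduces the budget vector $\mathbf b$ by its mean load.
2. **Update.** For $0\le k\le\log_2n$, stage $k$ is the time interval $[1-2^{-k},1-2^{-k-1})$. At its start, set
$$
n_k=n2^{-k},\qquad \delta_k=\mathbf b/n_k-\mathsf C_ty^*(t),\qquad y^k=y^*(t)+\mathsf G_t\delta_k.
$$
3. **Route.** Divide the stage's state-$s$ prompts among actions in proportions $y^k_{s,e}/q_s$. Give each prompt the action whose count is furthest below its share of the prompts so far, including this one. *Force* a rejection if $q_s=0$, if $y^k$ has a negative entry, if admission would make a budget negative, or if the last stage has ended.
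4. **Retain.** In each nondesignated state, keep the same fraction of caches as $x^*$, rounded down. Keep none if the state has zero fluid volume. In each designated state, keep as many as then fit.

**Theorem 6.2.** *Suppose Assumptions 3.1 and 6.1 hold. Let $\epsilon=n^{-\gamma}$ for a fixed $\gamma\ge1$, and choose $C_*$ sufficiently large. For all sufficiently large $n$ with $nm^0$ integral, Algorithm 2 is $\epsilon$-safe, and both $V_n^{\mathrm{CR}}$ and $V_n^*(\epsilon)$ equal*
$$
n\mathcal W-\sqrt n\sum_{r\in\mathcal R}\lambda_r\sigma_r\theta_r-\theta^2\sum_{r\in\mathcal R}\lambda_r\chi_r+O(1).
$$
*In particular, $V_n^*(\epsilon)-V_n^{\mathrm{CR}}=O(1)$.*

The two sums contribute terms of order $\sqrt{n\log n}$ and at most $\log n$. The theorem also shows that reserves fixed in advance suffice. Adapting the allocation of risk to the history can gain only a bounded number of completions.

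## 7. Conclusion

The throughput cost of rare emergencies is governed by the load of turns already admitted. Whenever the risk program is feasible and $\epsilon\le n^{-1/2}$, it gives the optimal value up to $O(\sqrt n)$, and a commitment test attains that value. With initial slack, this identifies the exact coefficient of the $\sqrt{n\log n}$ shortfall. In regular instances with polynomially small risk, calibrated reserves reduce the optimality gap to a constant.

As in the earlier theorem, our remainder constants depend on the horizon and state space. Controlling that dependence, and evaluating these policies on serving clusters, are left for future work.

# Electronic Companion

## EC.1. Three Preliminary Lemmas

**Notation and standard tools.** Constants $C,c>0$ may change between occurrences. In Sections EC.1 and EC.2, they do not depend on $n$, $\epsilon$, $a$, $m^0$, or the policy. Besides the Hoeffding and Bernstein inequalities, we use three classical results.

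- *Hoffman (1952).* If $\{x:Bx\le h\}$ is nonempty, the distance to it from any $x$ is at most $C_B\|(Bx-h)_+\|$, where $C_B$ depends only on $B$.
- *Goldman and Tucker (1956).* A solvable standard-form LP has a dual optimum whose reduced costs are positive exactly on the variables that vanish at every primal optimum.
- *Berry–Esseen (Petrov 1975, Chapter V).* For a sum of independent $[0,K]$-valued variables with variance $v>0$, the standardized distribution function is uniformly within $CK/\sqrt v$ of the normal one.

Let $X=(M,\widetilde M,Y,Z)$ be the vector of counts in the ordinary process, so that $F(X)$ is its number of completions. Let $N$ count all initial and new sessions.

For $g=(t,r)$, let $S_g$ be the load placed on $r$ by the turns in service at $t$. Then $S_g\le S_r$. Running turns evolve without control, so iterating the conditional independence of service outcomes gives the following fact. Given $\mathcal G_t$, $S_g$ is a sum of independent variables, with $w_j(t;X)$ copies of each $\xi_{g,j}$.

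Let $\mathcal N$ collect the residuals of $X$ in the flow equations scaled by $n$, the errors $S_r-\mu_r(X)$, and the errors $\Xi_s(t)-n\nu_s(t)$. Put $\mathsf A=\{\|\mathcal N\|\le\sqrt n\log n\}$. Note that $N\le Cn$ on $\mathsf A$.

**Lemma EC.1 (Noise).** *Under every policy, $\mathbb E\mathcal N=0$, $\mathbb E\|\mathcal N\|^2\le Cn$, and $\mathbb P(\mathsf A^c)\le Ce^{-c\log^2n}$. Every event $\mathsf B$ satisfies*
$$
\mathbb E[(n+N)\mathbf 1_{\mathsf B}]\le C(n\mathbb P(\mathsf B)+1).
$$
*Every $\epsilon$-safe policy satisfies $|V_n^\pi-\mathbb EF(X)|\le C(n\epsilon+1)$.*

*Proof.* Assumption 3.1 gives $\mathbb P(N>Cn)\le Ce^{-cn}$ and $\mathbb E(N-Cn)_+\le C$ for large enough $C$. This proves the bound for $\mathsf B$. Real and ordinary completions agree outside $\mathsf E$ and are at most $HN$, which proves the last claim.

Each coordinate of $\mathcal N$ is a fixed linear combination of new-session errors, centered prompt counts, centered transition counts, and centered loads. Given $\mathcal F_t$ or $\mathcal G_t$, each quantity of the last three kinds is a sum of independent bounded mean-zero variables. The number of summands is then known and is at most $N$. This gives the mean and second moment. For the tail, apply Hoeffding's inequality when there are at most $Cn$ summands, and use Assumption 3.1 for the remaining terms. ∎

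**Lemma EC.2 (Entropic load).** *Fix $g$, omit it from the notation, and let $w,w'\ge0$.*

*(a) For $a\in[0,\infty]$, $\ \mu(w')\le\rho(w+w';a)-\rho(w;a)\le K\|w'\|$. The difference is zero if $\mu(w')=0$.*

*(b) For finite $a,a'\ge0$, $\ \rho(w;0)=\mu(w)$ and $\rho(w;a+a')\le\rho(w;a)+K\sqrt{a'\|w\|/2}$.*

*(c) For finite $a$, $\ |\rho(w;a)-\mu(w)-\sqrt{2av(w)}|\le Ka/2$.*

*(d) Let $w$ be integral, let $S$ be the corresponding independent sum, and let $a\in[0,\infty]$. Then $\mathbb P(S>\rho(w;a))\le e^{-a}$. Conversely,*
$$
\mathbb P(S>h)\le\tfrac12e^{-a}\quad\Longrightarrow\quad\rho(w;a)\le h+2K\sqrt{\|w\|}.
$$

*Proof.* Write $\Lambda(u)=\sum_jw_j\log\mathbb Ee^{u\xi_j}$, $\mu=\mu(w)$, and $v=v(w)$. The tilted law of $\xi_j$ has density $e^{u\xi_j}/\mathbb Ee^{u\xi_j}\in[e^{-uK},e^{uK}]$. A variance is a minimum mean squared deviation, so
$$
e^{-uK}v\le\Lambda''(u)\le e^{uK}v,\qquad \Lambda''(u)\le K^2\|w\|/4.
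\tag{EC.1}
$$

(a) Both $u^{-1}\log\mathbb Ee^{u\xi_j}$ and $\operatorname{ess\,sup}\xi_j$ lie in $[\mathbb E\xi_j,K]$. Both vanish if $\mathbb E\xi_j=0$.

(b) The identity follows from $\Lambda(u)\ge u\mu$ by letting $u\downarrow0$. As an infimum of affine functions, $\rho$ is concave in $a$. The increment is therefore at most $\rho(w;a')-\mu$. Now use $\Lambda(u)\le u\mu+u^2K^2\|w\|/8$ and optimize over $u$.

(c) For $0<u<3/K$,
$$
\frac{vu^2}{2+uK}\le\Lambda(u)-u\mu\le\frac{vu^2}{2(1-uK/3)}.
$$
The right inequality is Bernstein's bound. The left holds for all $u>0$, by integrating (EC.1) twice and using $e^{-h}-1+h\ge h^2/(2+h)$ for $h\ge0$. Substituting $h=1/u+K/2$ in the left bound gives
$$
\frac{a+\Lambda(u)}u-\mu\ge ah+\frac v{2h}-\frac{aK}2\ge\sqrt{2av}-\frac{aK}2.
$$
Substituting $h=1/u-K/3$ in the right bound and optimizing gives $\rho-\mu\le\sqrt{2av}+aK/3$.

(d) The case $a=\infty$ is immediate, and for finite $a$ the first claim is Chernoff's bound. For the converse, assume $w\ne0$ and put $s=K\sqrt{\|w\|}/2$.

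If $h+2s\ge\operatorname{ess\,sup}S$, the claim follows from $\rho\le\operatorname{ess\,sup}S$. If $h+2s\le\mu$, Chebyshev's inequality gives $\mathbb P(S>h)\ge3/4$, a contradiction. Otherwise choose $u>0$ with $\Lambda'(u)=h+2s$. Under the tilted law, $S\in(h,h+4s)$ with probability at least $3/4$, by (EC.1). Therefore
$$
\tfrac12e^{-a}\ge\mathbb P(S>h)\ge\tfrac34e^{\Lambda(u)-u(h+4s)}.
$$
It follows that $(a+\Lambda(u))/u\le h+4s$. ∎

Part (a) shows that $\rho$ is nondecreasing and $K$-Lipschitz in $w$. Flows form a compact set, so (4.4) attains its maximum when feasible. The next lemma replaces convexity in our upper bound.

**Lemma EC.3 (Repair).** *Suppose (4.4) is feasible. If a nonnegative vector $\hat x$ violates each of its constraints by at most $\eta$, then $F(\hat x)\le\mathcal U(a)+C\eta$.*

*Proof.* Hoffman's bound gives a flow $x$ within $C\eta$ of $\hat x$. By Lemma EC.2(a), $x$ violates each capacity or entropic constraint by at most some $\eta'\le C\eta$.

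Call the admission volumes and the kept volumes *controls*. Sessions become active only through admission. Hence, on flows, $w(t;x)-w(t;x^\circ)$ is a linear function of the admission volumes with fixed nonnegative coefficients. In particular, $x^\circ$ is feasible in (4.4). Express each $\mu_g$ and each $\mu_r+\iota_r$ as an affine function of the controls. Let $\underline\mu$ be the smallest positive coefficient that appears, or $1$ if there is none.

Put $h=\eta'/\underline\mu$. Consider the flows $x'$ whose controls satisfy $x'_i\le(x_i-h)_+$. They form a polyhedron with a fixed constraint matrix. It contains $x^\circ$, and $x$ violates its constraints by at most $h$ each. Hoffman's bound gives such an $x'$ with $\|x'-x\|\le Ch$.

Fix a capacity or entropic constraint, and consider the controls with a positive coefficient in its mean load. If one of them is at least $h$ in $x$, the left side falls by at least $\underline\mu h=\eta'$, by Lemma EC.2(a). Otherwise they all vanish in $x'$, and the left side equals its value at $x^\circ$. The constraint holds in both cases. Thus $x'$ is feasible and $F(\hat x)\le F(x')+C\eta$. ∎

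## EC.2. Proofs for the Commitment-Test Policy

### EC.2.1. Safety and Tracking

We allow an approximately feasible plan, since Corollary 5.2 uses one.

**Lemma EC.4.** *Suppose (4.4) is feasible. Run Algorithm 1 with any flow $x$ that violates each capacity or entropic constraint by at most $\eta$. The policy is $\epsilon$-safe, and*
$$
\mathbb EF(X)\ge nF(x)-C(\sqrt n+n\eta).
$$

*Proof.* **Step 1: Safety.** The retention rule ensures that row $r$ can overload only if $S_r>nc_r$. Let $t\le\tau_r$ be the last epoch in which a turn with positive mean load on $r$ is admitted. Set $t=0$ if there is none, and put $g=(t,r)$. Later admissions place no load on $r$, so $S_r=S_g$ almost surely.

We also have $\rho_g(X;L)\le nc_g$. If there was such an admission, the last one passed the test, and subsequent admissions do not change $\rho_g$. If there was none, the inequality follows from feasibility of $x^\circ$. Consequently, up to a null set,
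$$
\mathsf E\subseteq\bigcup_g\{S_g>\rho_g(X;L)\}.
$$
For each fixed $g=(t,r)$, condition on $\mathcal G_t$ and apply Lemma EC.2(d). The union has probability at most $De^{-L}=\epsilon$.

**Step 2: Few prompts fail a test.** Put $d_t=\|M(t)-nm(t)\|$. Let $\hat Y$ count the assignments made by the quotas before testing, including rejections. The vector of prompt counts differs from its planned value by at most $d_t+\|\mathcal N\|$. Filling rounded quotas therefore gives
$$
\|\hat Y-ny(t)\|\le C(1+d_t+\|\mathcal N\|),\qquad \hat Y_{s,e}\le ny_{s,e}(t)\quad(e\ne0).
$$
Let $\hat w$ be the class counts that would result if all these assignments were carried out. Lemma EC.2(a) gives
$$
\rho_g(\hat w;L)\le nc_g+n\eta+Kd_t.
$$
Suppose $k\ge1$ prompts fail the test for $g$. The vector $\hat w$ dominates the vector tested at the last failure plus the other $k-1$ failed prompts. Each of those prompts has mean load at least a fixed $c>0$. Hence
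$$
\rho_g(\hat w;L)>nc_g+(k-1)c.
$$
Comparing the two bounds gives $k\le C(1+n\eta+d_t)$. Summing over $g$ yields
$$
\|Y(t)-ny(t)\|\le C\hat d_t,\qquad \hat d_t:=1+n\eta+d_t+\|\mathcal N\|.
$$

**Step 3: The population follows the plan.** The flow equations and the definition of $\mathcal N$ give $\|\widetilde M(t+1)-n\widetilde m(t+1)\|\le C\hat d_t$. They also give $|S_r-n\mu_r(x)|\le C\hat d_t$ for each row of this epoch.

After the retention quotas are applied, the kept counts are within $C\hat d_t$ of the plan, and memory exceeds capacity by at most $C\hat d_t$. Positive cache sizes are bounded below, so at most $C\hat d_t$ further caches are evicted. Thus $d_{t+1}\le C\hat d_t$.

Since $d_0=0$, induction gives $\|X-nx\|\le C(1+n\eta+\|\mathcal N\|)$. Take expectations and use Lemma EC.1. ∎

### EC.2.2. An Upper Bound for Every Safe Policy

**Lemma EC.5.** *Suppose (4.4) is feasible and $\epsilon\le n^{-1/2}$. Every $\epsilon$-safe policy satisfies $\mathbb EF(X)\le n\mathcal U(a)+C\sqrt n$.*

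*Proof.* We show that $X$ violates each scaled constraint by $O(\sqrt n)$ in expectation. The flow residuals are covered by Lemma EC.1. A capacity constraint is violated by at most $\|\mathcal N\|$ outside $\mathsf E$ and by at most $KN$ on $\mathsf E$, so the same lemma covers it.

For $g=(t,r)$, let $\psi_g=\mathbb P(S_g>nc_g\mid\mathcal G_t)$. Since $S_g\le S_r$, we have $\mathbb E\psi_g\le\epsilon$. If $\epsilon=0$, then $\psi_g=0$ and $\rho_g(X;\infty)\le nc_g$ almost surely.

Now let $\epsilon>0$. On $\{\psi_g\le1/2\}$, put $L'=\min\{L,\log(1/(2\psi_g))\}$, so that $L-L'\le\log(1+2D\psi_g/\epsilon)$. Apply Lemma EC.2(d) at level $L'$, followed by Lemma EC.2(b). This gives
$$
\rho_g(X;L)-nc_g\le K\sqrt N\Big(2+\sqrt{\log(1+2D\psi_g/\epsilon)}\Big).
$$
By Jensen's inequality, the logarithm has expectation at most $\log(1+2D)$. By Cauchy–Schwarz, the right side has expectation at most $C\sqrt n$.

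The event $\{\psi_g>1/2\}$ has probability at most $2\epsilon$, and the violation on it is at most $KN$. It contributes at most $C(n\epsilon+1)\le C\sqrt n$.

Finally, apply Lemma EC.3 to $X/n$ on each sample path and take expectations. ∎

**Proof of Theorem 5.1.** Algorithm 1 uses only observed information. Lemma EC.4 with $\eta=0$ proves (i). Lemmas EC.4 and EC.5 bound $\mathbb EF(X)$ from both sides, and Lemma EC.1 transfers these bounds to real completions. ∎

**Comparison with the buffered LP.** Feasibility of that LP implies
$$
\mu_g(x^\circ)\le\mu_r(x^\circ)\le c_g-b\sqrt{\log n/n}.
$$
At $\epsilon=n^{-2}$, Lemma EC.2(b) gives
$$
\rho_g(x^\circ;a)-\mu_g(x^\circ)\le K\sqrt{K_0(\log n+\tfrac12\log D)/n}.
$$
Thus $x^\circ$ is feasible in (4.4) when $b>K\sqrt{K_0}$ and $n$ is large.

Lemma EC.2(b) also shows that a fluid optimum violates the entropic constraints by at most $C\sqrt a$. Whenever (4.4) is feasible, Lemma EC.3 therefore gives
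$$
0\le\mathcal W-\mathcal U(a)\le C\sqrt a.
\tag{EC.2}
$$

## EC.3. Proofs for the Exact Constant and Tightness

From here on, constants may depend on the fixed vector $m^0$.

**Proof of Proposition 4.1.** The slack at $x^\circ$ makes (4.4) feasible for small $a$ and makes $\mathcal W[d]$ finite near zero. By LP duality, $\mathcal W[\cdot]$ is concave and piecewise linear, with superdifferential $-\mathcal P$ at zero. Hence $\mathcal P$ is bounded and, for small $d$,
$$
\mathcal W[d]=\mathcal W-\Pi(d),\qquad \Pi(d):=\max_{\lambda\in\mathcal P}\lambda^\top d.
$$
The function $\Pi$ is Lipschitz and positively homogeneous. Since $v_g$ is linear, $|\sigma_g(x)-\sigma_g(x')|\le C\|x-x'\|^{1/2}$.

**Step 1: Upper bound.** Let $x$ solve (4.4), and put $d_g=\rho_g(x;a)-\mu_g(x)$. Then $x$ is feasible for $\mathcal W[d]$. By (EC.2) and Hoffman's bound, some $x'\in\mathcal X^*$ lies within $C\sqrt a$ of $x$. Lemma EC.2(c) gives $d=\sqrt{2a}\,\sigma(x')+O(a^{3/4})$. Therefore
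$$
\mathcal U(a)\le\mathcal W-\Pi(d)\le\mathcal W-\Gamma\sqrt{2a}+Ca^{3/4}.
$$

**Step 2: Lower bound.** Let $\bar x$ attain (4.5), and put $d=\sqrt{2a}\,\sigma(\bar x)$. The optimal set of $\mathcal W[d]$ is defined by its constraints together with $F\ge\mathcal W[d]$. The point $\bar x$ violates this system by $O(\sqrt a)$. A nearest optimal solution $x$ thus satisfies $\|x-\bar x\|\le C\sqrt a$. By Lemma EC.2(c),
$$
F(x)=\mathcal W-\Gamma\sqrt{2a},\qquad \rho_g(x;a)\le c_g+Ca^{3/4}.
\tag{EC.3}
$$
Lemma EC.3 completes part (a).

**Step 3: Part (b).** For $x\in\mathcal X^*$, we have $v_g(x)\le K\mu_g(x)\le Kc_g$. Thus $\sigma_g(x)\le hc_g$, where $h=\sqrt{K/\min_rc_r}$. With no initially active sessions, $x^\circ$ has zero load and zero reward. For small $\delta>0$, the flow $(1-\delta h)x+\delta hx^\circ$ is feasible for $\mathcal W[\delta\sigma(x)]$. It follows that $\Pi(\sigma(x))\le h\mathcal W$. ∎

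**Proof of Corollary 5.2.** In the stated range, $a\to0$ and $na^{3/4}=n^{1/4}L^{3/4}=O(\sqrt n)$. Also, $n\sqrt{2a}=\sqrt{2n\log(1/\epsilon)}+O(\sqrt n)$. The expansion follows from Theorem 5.1 and Proposition 4.1(a). For the LP plan, apply Lemma EC.4 with (EC.3), and then Lemma EC.1. ∎

**Proof of Proposition 5.3.** Both instances have one epoch and start empty. All turns finish and depart in that epoch, using no memory. Memory capacities are $n$.

(a) There are two endpoints, each with computation capacity $n$, and exactly $3n$ identical prompts. A turn at endpoint 1 requires work $0$ or $2$ with equal probability. A turn at endpoint 2 requires work $1$. Here $\mathcal W=2$ and $\Gamma=1$, so
$$
V_n^*(n^{-2})=2n-2\sqrt{n\log n}+O(\sqrt n).
$$
The buffer-reserve policy subtracts the same reserve from both capacities, and so admits the same number $k\le n$ at each endpoint. If it is safe, then admitting $k$ prompts is safe in the system with only endpoint 1. That system has $\mathcal W=\Gamma=1$, so Corollary 5.2 gives
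$$
k(1-n^{-2})\le n-2\sqrt{n\log n}+O(\sqrt n).
$$
The policy therefore completes at most $2n-4\sqrt{n\log n}+O(\sqrt n)$ turns in expectation.

(b) There is one endpoint with computation capacity $2n$. First, $n$ prompts of work $2$ arrive. Then $\Xi$ prompts of work $1$ arrive. Put $k=\lfloor\sqrt n\rfloor$. Under the first law, $\Xi=n$. Under the second, $\Xi=n+3k$ with probability $1/4$ and $\Xi=n-k$ otherwise. Both laws satisfy Assumption 3.1 with common parameters.

Let $n+h$ be the capacity left after the first group. Outside emergencies, completions are at most $(n-h)/2+\min\{n+h,\Xi\}$. Given $h$, the expectation of this quantity is at most
$$
\frac{3n}2-\frac{|h|}2\qquad\text{and}\qquad\frac{3n-k}2-\frac{|h+k|}4
$$
under the respective laws. Choosing $h$ within one of $0$ or $-k$ attains the corresponding maximum up to $O(1)$, without emergencies. An event of probability $n^{-2}$ changes the value by $O(1/n)$. The optimal values therefore differ by $k/2+O(1)$.

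For a single policy, $h$ has the same distribution under both laws. Its two gaps sum to at least
$$
\mathbb E\big[|h|/2+|h+k|/4\big]-O(1)\ge k/4-O(1).\qquad∎
$$

## EC.4. Proofs for the Calibrated-Reserve Policy

We first express the loss through slack variables and compute tail quantiles to constant accuracy. We then prove a lower bound on the loss of every safe policy, and show that Algorithm 2 attains it. Throughout, $n$ is sufficiently large and constants may depend on $\gamma$.

### EC.4.1. Linear Identities and Quantiles

Write (4.2) in standard form, with equality constraints $Bx=\mathbf h$. The Goldman–Tucker theorem gives the first identity in (6.1).

Some optimal solution is positive outside $\mathcal Z$. Hence the affine hull of the optimal set is $\{x:Bx=\mathbf h,\ x_{\mathcal Z}=0\}$. The functions $v_r$ and $\kappa_r$ are constant on this set, because admission volumes determine the class volumes. Each is therefore a linear combination of the rows of $B$ and the coordinates in $\mathcal Z$. This proves the second identity in (6.1), and an analogous identity for $\kappa_r$.

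The computation slacks in $\mathcal Z$ are exactly those of $\mathcal R$. Put $\mathcal Z'=\mathcal Z\setminus\mathcal R$. Extend $X$ by the slacks $\Delta_r=nc_r-\mu_r(X)$ for computation rows and $nc_r-S_r-\iota_r(X)$ for memory rows. Then $BX-n\mathbf h$ is a fixed linear function of $\mathcal N$, and $X_i\ge0$ outside $\mathsf E$ for every $i\in\mathcal Z'$.

Consequently, for fixed linear functions $\ell_0$ and $\ell_r$,
$$
\begin{aligned}
n\mathcal W-F(X)&=\mathcal L+\ell_0(\mathcal N),\qquad
\mathcal L:=\sum_{r\in\mathcal R}\lambda_r\Delta_r+\sum_{i\in\mathcal Z'}\lambda_iX_i,\\
v_r(X)-n\sigma_r^2&=\sum_{r'\in\mathcal R}\alpha_{rr'}\Delta_{r'}+\sum_{i\in\mathcal Z'}\alpha_{ri}X_i+\ell_r(\mathcal N).
\end{aligned}
\tag{EC.4}
$$
A similar identity holds for $\kappa_r(X)-n\kappa_r(x^*)$. Since $n\epsilon\le1$, Lemma EC.1 shows that every $\epsilon$-safe policy satisfies
$$
n\mathcal W-V_n^\pi=\mathbb E\mathcal L+O(1).
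\tag{EC.5}
$$

The next lemma is a quantile form of Cramér's classical expansion (Petrov 1975, Chapter VIII). We include a proof to establish the required uniformity.

**Lemma EC.6.** *Fix $c_0>0$. Let $S$ be a sum of independent $[0,K]$-valued variables with mean $\mu$, variance $v\ge c_0n$, and third cumulant $\kappa$. Put $T(\zeta)=\zeta\sqrt v+\zeta^2\kappa/(6v)$. There is $C$ such that, for large $n$ and $1\le\zeta\le\log n$,*
$$
\mathbb P(S-\mu>T(\zeta)+C)\le\bar\Phi(\zeta)<\mathbb P(S-\mu>T(\zeta)-C).
$$

*Proof.* Let $\Lambda$ be the cumulant generating function of $S$, and let $1/2\le h\le2\log n$. The function $u\Lambda'(u)-\Lambda(u)$ has derivative $u\Lambda''(u)$. By (EC.1), it equals $h^2/2$ at some $u=O(h/\sqrt v)$.

Boundedness gives $|\kappa|\le Kv$ and $|\Lambda^{(4)}|\le C\Lambda''$. Taylor expansion yields
$$
\frac{h^2}2=\frac{u^2v}2+\frac{u^3\kappa}3+O(u^4v),\qquad
\Lambda'(u)-\mu=uv+\frac{u^2\kappa}2+O(u^3v).
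$$
The first relation gives $uv=h\sqrt v-h^2\kappa/(3v)+O(h^3/\sqrt v)$. Substituting in the second gives $\Lambda'(u)-\mu=T(h)+o(1)$.

Define $J(s)=\int_0^\infty e^{-st}\phi(t)\,dt=e^{s^2/2}\bar\Phi(s)$. Change to the tilted law and apply the Berry–Esseen bound to the function $e^{-st}\mathbf 1\{t>0\}$, whose total variation is two. We obtain
$$
\mathbb P(S>\Lambda'(u))=e^{-h^2/2}\Big\{J\big(u\sqrt{\Lambda''(u)}\big)+O(v^{-1/2})\Big\}.
$$
Here $u\sqrt{\Lambda''(u)}=h+O(h^2/\sqrt v)$, $|J'(s)|\le s^{-2}$, and $J(h)\ge c/h$. Therefore
$$
\mathbb P(S>\Lambda'(u))=\bar\Phi(h)\big(1+O(h/\sqrt v)\big).
$$
Take $h=\zeta\pm A/\sqrt v$ for a large constant $A$. Then $T(h)=T(\zeta)\pm A+o(1)$. The inequality $\bar\Phi(s+t)\le e^{-st}\bar\Phi(s)$, valid for $s,t\ge0$, shows that this shift dominates the relative error. Both claims follow with $C=A+1$. ∎

For $r\in\mathcal R$, let $T_r$ be this function for the conditional law of $S_r$ given $\mathcal G_{\tau_r}$. Define
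$$
\psi_r=\mathbb P\big(S_r-\mu_r(X)>\Delta_r\mid\mathcal G_{\tau_r}\big),\qquad
U_r=\frac{\theta\,\ell_r(\mathcal N)}{2\sigma_r\sqrt n},\qquad
U=1+\frac{\|\mathcal N\|}{\sqrt n}.
$$
Then $\mathbb EU_r=0$, $|U_r|\le C\theta U$, and $\mathbb EU^2\le C$. Recall that $\theta$ has order $\sqrt{\log n}$.

We need two expansions on the event $\mathsf A$. First suppose that all $\Delta_r$ with $r\in\mathcal R$, and all $X_i$ with $i\in\mathcal Z'$, are $O(\sqrt n\log n)$. By (EC.4), $v_r(X)$ and $\kappa_r(X)$ differ from their scaled fluid values by $O(\sqrt n\log n)$. Lemma EC.6 applies, and
$$
T_r(\zeta)=\zeta\sigma_r\sqrt n+O(\log^2n)\qquad(1\le\zeta\le\log n).
\tag{EC.6}
$$
Next suppose, more precisely, that for all these $r$ and $i$,
$$
\Delta_r=\theta\sigma_r\sqrt n+O(\sqrt n/\theta),\qquad X_i=O(\sqrt n/\theta),\qquad \zeta=\theta+O(1/\theta).
\tag{EC.7}
$$
Expanding the square root and using (EC.4) gives
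$$
\sqrt{v_r(X)}=\sigma_r\sqrt n+\frac{\theta}{2\sigma_r}\sum_{r'}\alpha_{rr'}\sigma_{r'}+\frac{U_r}\theta+O(1/\theta).
$$
Multiplying by $\zeta$ and adding the skewness term yields
$$
T_r(\zeta)=\zeta\sigma_r\sqrt n+\theta^2\chi_r+U_r+O(U).
\tag{EC.8}
$$

Finally, put $\beta=\sqrt n\lambda_r\sigma_r/\phi(\theta_r)$, which is independent of $r$. Increasing $\beta$ increases every $\theta_r$ continuously, so (6.2) has a unique solution for small $\epsilon$. The squares $\theta_r^2$ differ by constants, and the largest of the tails $\bar\Phi(\theta_r)$ lies in $[\epsilon/|\mathcal R|,\epsilon]$. Hence
$$
\theta\le\theta_r\le\theta+C/\theta,\qquad
\frac{c\sqrt n}{\theta\epsilon}\le\beta\le\frac{C\sqrt n}{\theta\epsilon}.
\tag{EC.9}
$$

### EC.4.2. A Lower Bound on the Loss

Put $\mathcal L_0=\sqrt n\sum_r\lambda_r\sigma_r\theta_r$ and $\mathcal L^*=\mathcal L_0+\theta^2\sum_r\lambda_r\chi_r$, where sums over $r$ now run over $\mathcal R$.

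**Lemma EC.7.** *Every $\epsilon$-safe policy satisfies $\mathbb E\mathcal L\ge\mathcal L^*-C$.*

*Proof.* We charge the price $\beta$ for each unit of conditional risk and bound the resulting cost on each sample path.

**Step 1: The risks fit within the budget.** Let $\Psi=\sum_r\psi_r$, and order $\mathcal R$ by epoch and then by endpoint. Within an epoch, different endpoints serve disjoint sets of turns. Their computation loads are therefore conditionally independent. The probability that $r$ is the first overloaded row of $\mathcal R$ is thus
$$
\mathbb E\big[\psi_r\mathbf 1\{\text{no earlier row of }\mathcal R\text{ overloads}\}\big]\ge\mathbb E[\psi_r\mathbf 1_{\mathsf E^c}].
$$
Summing gives $\mathbb E[\Psi\mathbf 1_{\mathsf E^c}]\le\epsilon$.

**Step 2: A pathwise inequality.** We claim that on $\mathsf B=\mathsf A\setminus\mathsf E$,
$$
\mathcal L+\beta(\Psi-\epsilon)\ge\mathcal L^*+\sum_r\lambda_rU_r-CU.
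\tag{EC.10}
$$
The right side is at most $\mathcal L_0+O(\log^2n)$. We eliminate the paths on which the left side is much larger.

If $\Psi>n^{3/4}\epsilon$, then $\beta(\Psi-\epsilon)\ge cn^{5/4}/\theta$, while $\mathcal L\ge-Cn$. The claim follows. We may therefore assume that every $\psi_r\le n^{-1/4}$. Chebyshev's inequality then gives $\Delta_r\ge-C\sqrt n$.

If some $\Delta_r$ or $X_i$ exceeds $\sqrt n\log n$, the left side is at least $c\sqrt n\log n$, because $\beta\epsilon\le C\sqrt n$. The claim again follows. We may therefore use (EC.6).

Set $\zeta_r=\bar\Phi^{-1}(\psi_r+\epsilon^2)$, which lies in $[1,\log n]$, and put $\omega_r=\Delta_r-\zeta_r\sigma_r\sqrt n$. Since $\psi_r\le\bar\Phi(\zeta_r)$, Lemma EC.6 and (EC.6) give
$$
\Delta_r\ge T_r(\zeta_r)-C,\qquad \omega_r\ge-C\log^2n.
\tag{EC.11}
$$
Define $f_r(\zeta)=\lambda_r\sigma_r\sqrt n\,\zeta+\beta\bar\Phi(\zeta)$. By (6.2), the left side of (EC.10) equals
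$$
\mathcal L_0+\sum_r\big[f_r(\zeta_r)-f_r(\theta_r)\big]+\sum_r\lambda_r\omega_r+\sum_{i\in\mathcal Z'}\lambda_iX_i-|\mathcal R|\beta\epsilon^2.
\tag{EC.12}
$$
The last term is $o(1)$. Also,
$$
f_r'(\zeta)=\lambda_r\sigma_r\sqrt n\,\big(1-\phi(\zeta)/\phi(\theta_r)\big),
$$
so $\theta_r$ minimizes $f_r$ on $(0,\infty)$. If $\zeta>0$ and $|\zeta-\theta_r|\ge1/(2\theta)$, then $|\zeta^2-\theta_r^2|\ge1/2$ and $|f_r'(\zeta)|\ge c\sqrt n$. Thus $|\zeta_r-\theta_r|>1/\theta$ makes the corresponding bracket at least $c\sqrt n/\theta$.

In that case, or if some $\omega_r$ or $X_i$ exceeds $n^{1/4}$, expression (EC.12) is at least $\mathcal L_0+cn^{1/4}$. The claim follows once more.

On the remaining paths, (EC.7) holds with $\zeta=\zeta_r$. Equations (EC.8) and (EC.11) give $\omega_r\ge\theta^2\chi_r+U_r-CU$. Substitute this in (EC.12) and discard the nonnegative terms to obtain (EC.10).

**Step 3: Take expectations.** We have $\mathbb P(\mathsf B^c)\le2/n$. Step 1 gives
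$$
\beta\,\mathbb E[(\Psi-\epsilon)\mathbf 1_{\mathsf B}]\le\beta\epsilon\,\mathbb P(\mathsf B^c)=o(1).
$$
Since $\mathbb EU_r=0$, Cauchy–Schwarz gives $\mathbb E[U_r\mathbf 1_{\mathsf B}]=o(1)$. Also $\mathcal L^*\mathbb P(\mathsf B^c)=o(1)$. Finally, $|\mathcal L|\le C(n+N)$, so Lemma EC.1 gives $\mathbb E[|\mathcal L|\mathbf 1_{\mathsf B^c}]\le C$. Integrating (EC.10) over $\mathsf B$ proves the result. ∎

### EC.4.3. Tracking the Reserves

**Lemma EC.8.** *Under Algorithm 2, there are a random variable $\Theta\ge1$ and an event $\mathsf A'\subseteq\mathsf A$ such that $\mathbb P(\mathsf A'^c)\le Ce^{-c\log^2n}$ and $\mathbb E[\Theta\mathbf 1_{\mathsf A'}]\le C$. On $\mathsf A'$, no row outside $\mathcal R$ overloads, and*
$$
\Theta\le n^{1/4},\qquad 0\le\Delta_r-R_r\le C\Theta\quad(r\in\mathcal R),\qquad 0\le X_i\le C\Theta\quad(i\in\mathcal Z').
$$
*The constants do not depend on $C_*$, once $n$ is large enough in terms of $C_*$.*

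*Proof.* **Step 1: Arrival times.** In epoch $t$, let $A_s$ count the state-$s$ prompts. Let $A_{s,k}$ count those that arrive at or after time $1-2^{-k}$. Call $k$ *typical* if
$$
|A_{s,k}-2^{-k}A_s|\le n_k^{3/4}\quad\text{for all }s.
$$
The index $0$ is always typical. Given the prompt counts, $A_{s,k}$ is binomial. When $\sum_sA_s\le Cn$ and $n_k\ge1$, Bernstein's inequality bounds the conditional probability that $k$ is atypical by $Ce^{-c\sqrt{n_k}}$.

Fix a large constant $n_*$, to be chosen below. Let $k^*$ be the largest $k$ such that $n_k\ge n_*$ and $0,\dots,k$ are all typical. Put $\Theta_t=n_{k^*}$. If $\Theta_t\ge2n_*$, then $k^*+1$ is atypical. Summing over dyadic scales gives
$$
\mathbb P(\Theta_t\ge u,\ \mathsf A)\le Ce^{-c\sqrt u}\qquad(u\ge2n_*).
$$
Set $\Theta=\sum_t\Theta_t$ and $\mathsf A'=\mathsf A\cap\{\Theta\le n^{1/4}\}$. The probability and expectation bounds follow.

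**Step 2: Routing.** Work on $\mathsf A'$. We prove by induction on $t$ that $M(t)=nm^*(t)+O(n^{3/4})$, with constants independent of $n_*$. This holds at $t=0$.

The induction hypothesis gives $A_s=nq_s+O(n^{3/4})$. It also gives $\delta_0=O(n^{-1/4})$, because the budgeted rows bind at $x^*$ and $R_r=O(\theta\sqrt n)$. For $k<k^*$, the number of state-$s$ prompts in stage $k$ is
$$
A_{s,k}-A_{s,k+1}=n_{k+1}q_s+O(n_k^{3/4}),
$$
where we used $2^{-k}n^{3/4}\le n_k^{3/4}$.

Suppose $y^k\ge0$, and consider the assignments before any forced rejection. The routing rule keeps each action's count within $E$ of its share. Indeed, it always selects a positive deficit, so all deficits remain above $-1$, and they sum to zero after each assignment. The scheduled counts are therefore $n_{k+1}y^k+O(n_k^{3/4})$.

Let $\mathbf b_k$ be the budget at the start of the stage. Since $\mathsf C_ty^k=\mathbf b_k/n_k$, these assignments use budget $\mathbf b_k/2+O(n_k^{3/4})$. If they are carried out, then $\delta_{k+1}=\delta_k+O(n_k^{-1/4})$. Summing the geometric series gives
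$$
\|\delta_{k+1}\|\le Cn_{k+1}^{-1/4}.
$$
By the rank condition, every coordinate of $\mathsf C_ty^*(t)$ is positive. For large enough $n_*$, the last bound therefore ensures that $y^{k+1}\ge0$ and
$$
\mathbf b_{k+1}=n_{k+1}\big(\mathsf C_ty^*(t)+\delta_{k+1}\big)>0.
$$
Budgets only decrease during a stage, so the scheduled assignments are indeed carried out. By induction on $k$, no prompt with $q_s>0$ is forcibly rejected before stage $k^*$.

At the start of stage $k^*$, the budget and the number of remaining prompts are both $O(\Theta_t)$. Budgets never become negative. Hence $0\le\Delta_r-R_r\le C\Theta_t$, and there are at most $C\Theta_t$ forced rejections in states with $q_s>0$. Summing the stage counts gives $Y(t)=ny^*(t)+O(n^{3/4})$.

**Step 3: Retention.** On $\mathsf A$, it follows that $\widetilde M(t+1)$ and the loads $S_r$ of this epoch are within $O(n^{3/4})$ of their scaled fluid values. The same holds for the kept counts in nondesignated states.

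At a binding memory row, the number of designated caches that fit is $nz^*_{s,\mathrm{keep}}+O(n^{3/4})$. This lies strictly between zero and the number available, since both fluid retention volumes are positive. The row's final slack thus lies in $[0,K)$. Every row that is slack at $x^*$ has realized slack of order $n$. We obtain $M(t+1)=nm^*(t+1)+O(n^{3/4})$, which completes the induction.

**Step 4: Variables in $\mathcal Z'$.** Until its first forced rejection, a session almost surely uses only states and actions with positive volume in $x^*$. This holds initially and on entry. It is preserved by transitions of positive probability, by the support condition on $\mathsf G_t$, and by the retention rule.

A first forced rejection therefore occurs in a state with $q_s>0$. By Step 2, at most $C\Theta$ sessions ever receive one. Only these sessions can be counted in a flow variable belonging to $\mathcal Z'$. The other variables in $\mathcal Z'$ are slacks of binding memory rows, which lie in $[0,K)$. ∎

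### EC.4.4. Safety and the Performance Guarantee

**Proof of Theorem 6.2.** On $\mathsf A'$, Lemma EC.8 and (EC.9) give the slack estimates in (EC.7). Let $C_1$ exceed the sum of the constants in (EC.8) and Lemma EC.6. Define
$$
\zeta_r=\theta_r+\frac{C_*-U_r-C_1U}{\sigma_r\sqrt n}.
$$
Then $|\zeta_r-\theta_r|=O(\log^2n/\sqrt n)$ on $\mathsf A'$, so (EC.8) applies with constants independent of $C_*$ for large $n$. With $C$ the constant of Lemma EC.6,
$$
T_r(\zeta_r)+C\le\zeta_r\sigma_r\sqrt n+\theta^2\chi_r+U_r+C_1U=R_r\le\Delta_r.
$$
Thus $\psi_r\le\bar\Phi(\zeta_r)$ on $\mathsf A'$. This is a pointwise statement about the tail function determined by the class counts, so $\zeta_r$ need not be measurable at time $\tau_r$.

Taylor's formula gives
$$
\bar\Phi(\zeta_r)=\bar\Phi(\theta_r)-\phi(\theta_r)(\zeta_r-\theta_r)+O\big(\phi(\theta_r)\log^5n/n\big).
$$
Since $\mathbb E[U_r\mathbf 1_{\mathsf A'}]=o(1)$, we obtain
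$$
\mathbb E[\psi_r\mathbf 1_{\mathsf A'}]\le\bar\Phi(\theta_r)-\frac{\phi(\theta_r)}{\sigma_r\sqrt n}\big(C_*-C_1\mathbb EU-o(1)\big).
$$
Lemma EC.1 bounds $\mathbb EU$ uniformly over policies. Choose $C_*$ to exceed $C_1$ times that bound by at least one. The right side is then at most $\bar\Phi(\theta_r)-c\epsilon/\sqrt n$. No row outside $\mathcal R$ overloads on $\mathsf A'$, so
$$
\mathbb P(\mathsf E)\le\mathbb P(\mathsf A'^c)+\sum_r\mathbb E\psi_r
\le\epsilon-\frac{c\epsilon}{\sqrt n}+Ce^{-c\log^2n}\le\epsilon.
$$
Algorithm 2 is therefore $\epsilon$-safe.

On $\mathsf A'$, Lemma EC.8 gives $\mathcal L\le\sum_r\lambda_rR_r+C\Theta$. The complement contributes $O(1)$ by Lemma EC.1. Hence $\mathbb E\mathcal L\le\mathcal L^*+O(1)$. Combining this with (EC.5) and Lemma EC.7 yields
$$
n\mathcal W-\mathcal L^*-O(1)\le V_n^{\mathrm{CR}}\le V_n^*(\epsilon)\le n\mathcal W-\mathcal L^*+O(1),
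$$
which is the stated expansion. ∎
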